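# Sharp Limits of Curvature-Aware Gradient Filtering on Noisy Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient filters use Hessian-vector products to carry old gradients to the current iterate. We determine how closely any method with such access can follow the Cramér–Rao risk when the sample Hessians are random. The setting is strongly convex noisy quadratics of unrestricted dimension. Each sample is seen once, and an estimate is required after every sample. We call $n^2$ times the excess over the Cramér–Rao risk at time $n$ the *deficiency*.

With one gradient and $k\ge1$ Hessian-vector products per sample, the minimax value of the largest deficiency up to time $N$ has order $\log N+(\log N)^2/k$. For $k=o(\log N)$ it equals
$$(1+o(1))\,\frac{\tau^2\sigma^2}{2\pi^2\mu^3}\,\frac{\log^2N}{k},$$
where $\mu$ is the strong convexity constant and $\sigma^2,\tau^2$ bound the gradient and Hessian variances. The MEKA filter with a scalar gain has worst-case deficiency at least of order $\sqrt N$, however its finite-precision gains and step sizes are tuned.

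## 1 Introduction

An optimizer that sees each sample once has to rely on gradients computed at points it has since left. The MEKA filter of Chen et al. (2020) transports these gradients with one Hessian-vector product per step. Their Proposition 1 gives an $O(1/n)$ rate on quadratics whose samples share one Hessian.

The order $1/n$ is optimal, and the best asymptotic constant is the Cramér–Rao value (Polyak and Juditsky, 1992; Duchi and Ruan, 2021). What can still be improved is the speed at which this value is approached. That speed depends on the noise in the Hessian-vector products, which the filter models but the proposition excludes. To our knowledge, the best previous dimension-free remainder with random Hessians is $O(n^{-3/2})$ (Li et al., 2022), a deficiency of order $\sqrt n$.

We settle the question for strongly convex quadratics of unrestricted dimension, when an estimate is required at every time up to $N$.

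| Access to each sample | Minimax deficiency |
|---|---|
| One vector, as in MEKA with a scalar gain | $\Omega(\sqrt N)$ |
| A gradient and $k\ge1$ products | $\Theta(\log N+\log^2N/k)$ |
| The same, with $k=o(\log N)$ | $(1+o(1))\,\tau^2\sigma^2\log^2N/(2\pi^2\mu^3k)$ |

MEKA already computes a gradient and a product. It falls in the first row because it adds them together. Keeping them apart reduces the remainder to $O(\log^2n/n^2)$ with the same number of derivative evaluations.

## 2 Measuring a Filter Against the Cramér–Rao Risk

### 2.1 Problems and Methods

**The problem class.** A sample $\xi=(B,b)$, with $B$ symmetric, defines the loss $\tilde f(\theta,\xi)=\frac12\theta^TB\theta-b^T\theta$. Let $f=\mathbb E\tilde f$ have Hessian $H$, minimizer $\theta_*$ and minimum $f_*$. Put
$$Z=B-H,\qquad \varepsilon=B\theta_*-b,\qquad \Sigma=\mathbb E[\varepsilon\varepsilon^T].$$
Fix $0<\mu<L$ and $\tau,\sigma,R>0$. The class $\mathcal P$ consists of all such problems, in any finite dimension, with
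$$\mu I\preceq H\preceq LI,\qquad \mathbb EZ^2\preceq\tau^2I,\qquad \operatorname{tr}\Sigma\le\sigma^2,\qquad |\theta_*|\le R .$$
The noises $Z$ and $\varepsilon$ may be dependent.

**The query model.** Independent samples arrive one at a time. A query $(v,\lambda)$ to sample $t$ returns $B_tv-\lambda b_t$. This is a gradient when $\lambda=1$ and a Hessian-vector product when $\lambda=0$.

A *$k$-method* makes at most $k+1$ queries to each sample before it moves on. After sample $n$ it outputs $\hat\theta_n$. It may be adaptive and randomized, may know $N$ and the class parameters, and has unlimited memory and computation.

**The deficiency.** Define
$$D_n=n^2\Big(\mathbb Ef(\hat\theta_n)-f_*-\frac{\operatorname{tr}(H^{-1}\Sigma)}{2n}\Big),\qquad \mathcal D_k(N)=\inf_{k\text{-methods}}\ \sup_{\mathcal P}\ \max_{n\le N}D_n .$$
In the toy problem of Chen et al., the subtracted fraction is exactly the risk of the sample mean. Up to normalization, $D_n$ counts wasted samples, as in Hodges and Lehmann (1970).

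### 2.2 A Scalar Gain Uses One Query

With a scalar gain $K_t$ and $\delta_{t-1}=\theta_t-\theta_{t-1}$, the MEKA estimate is
$$\begin{aligned}m_t&=(1-K_t)(m_{t-1}+B_t\delta_{t-1})+K_tg_t\\&=(1-K_t)m_{t-1}+B_t\big(K_t\theta_t+(1-K_t)\delta_{t-1}\big)-K_tb_t .\end{aligned}$$
Given its gains and step sizes, MEKA is therefore a $0$-method. A mini-batch repeats one query on several samples. The same identity underlies the implicit transport of Arnold et al. (2019).

MEKA tunes these scalars from function values and per-sample variances, which are additional information. To cover this, our lower bounds allow $A$ bits of *advice*. The advice selects one of $2^A$ methods and may depend arbitrarily on the problem and on all the samples. Any rule that stores its gains and step sizes in finite precision is then included.

## 3 Split Averaging

Run SGD from $\theta_1=0$:
$$g_t=B_t\theta_t-b_t,\qquad\theta_{t+1}=\theta_t-\frac{4g_t}{\mu(t+t_0)},\qquad t_0=\Big\lceil\frac{8(L^2+\tau^2)}{\mu^2}\Big\rceil. \tag{1}$$
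If $H$ were known, we would correct the average iterate by the Newton step $-\frac1nH^{-1}\sum_{t\le n}g_t$. We must instead apply $H^{-1}$ through products whose noise is proportional to their input.

Solving after the summation makes the input large. Solving before it accumulates $n$ errors. We therefore factor the summation into two equal filters and place the solver between them. With $k$ products, each solver handles one range of time scales.

**The filters.** Assume $1\le k\le\log_2N$; further products are left unused. Let $h_i=N^{i/k}$, let $\omega_i=1-1/h_i$ for $0\le i<k$, and let $\omega_k=1$. For $1\le i\le k$ define
$$F_i(z)=\sum_{j\ge0}c^i_jz^j=\left(\frac{\omega_i-\omega_{i-1}}{(1-\omega_iz)(1-\omega_{i-1}z)}\right)^{1/2}.$$
Their squares telescope to the summation filter:
$$\sum_{i=1}^kF_i(z)^2=\sum_{i=1}^k\Big(\frac{\omega_i}{1-\omega_iz}-\frac{\omega_{i-1}}{1-\omega_{i-1}z}\Big)=\frac1{1-z}. \tag{2}$$

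**The estimate.** Starting from $v^i_1=0$, with a constant step size $\alpha$, compute
$$u^i_t=\sum_{s\le t}c^i_{t-s}g_s,\qquad v^i_{t+1}=v^i_t-\alpha\,(B_tv^i_t-u^i_t), \tag{3}$$
$$x_n=\sum_{i=1}^k\sum_{t\le n}c^i_{n-t}v^i_t,\qquad \hat\theta_n=\frac1n\Big(\sum_{t\le n}\theta_t-x_n\Big). \tag{4}$$
Each sample supplies one gradient and $k$ products. For $k=1$ the filter is $(1-z)^{-1/2}$, and the method does not depend on $N$.

## 4 An Implementation with Logarithmic Memory

The convolutions above store the whole history. Rational filters avoid this at the price of a constant factor in the deficiency bound.

Let $J=\lceil\log_4N\rceil$ and use $k\le J$ products. Put $\nu_e=1-2^{-e}$ for $0\le e<2J$, and $\nu_{2J}=1$. Divide $[0,2J]$ into $k$ intervals with even endpoints and lengths between $2$ and $2\lceil J/k\rceil$.

For one such interval $[e_0,e_1]$, let $F_{\rm odd}$ and $F_{\rm even}$ be the products of $1-\nu_ez$ over the odd and the even $e$ strictly inside it. In (3) and (4), respectively, use the filters
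$$\sqrt{\nu_{e_1}-\nu_{e_0}}\;\frac{F_{\rm even}(z)}{F_{\rm odd}(z)},\qquad \frac{\sqrt{\nu_{e_1}-\nu_{e_0}}\;F_{\rm odd}(z)}{(1-\nu_{e_0}z)(1-\nu_{e_1}z)F_{\rm even}(z)} . \tag{5}$$
Their products telescope as in (2). By partial fractions, all the filters together consist of $O(\log N)$ exponentially weighted running sums. The method then stores $O(\log N)$ vectors and performs $O(\log N)$ vector operations per sample.

## 5 Related Work

Remainders beyond the Cramér–Rao term have mostly been studied for particular algorithms. Gadat and Panloup (2023) obtain $O(n^{-5/4})$ for averaged SGD. Li et al. (2022) obtain $O(n^{-3/2})$ for ROOT-SGD, whose update on quadratics coincides with MEKA at gain $1/t$. Sheshukova et al. (2024) obtain a root-mean-square remainder $O(n^{-3/4})$ by Richardson–Romberg extrapolation and describe that exponent as the best known. These results also cover non-quadratic losses, which ours do not.

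Among lower bounds, Jiang and Pananjady (2026) give finite-sample local minimax bounds for the leading term. Belomestny et al. (2026) bound the accuracy of inference based on averaged SGD. Our bounds concern the next term of the risk and hold for every method in the query model. Conditioning on adaptive matrix-vector queries is a standard technique; see Braverman et al. (2020).

Our estimate is a version of the classical one-step estimator, with an inner solver like that of Agarwal et al. (2017). The square-root factorization of prefix sums and its constant $1/\pi$ come from work on triangular truncation (Mathias, 1993) and private continual counting (Fichtenberger et al., 2023; Henzinger et al., 2023). Interlacing poles and zeros follow Oustaloup et al. (2000), and Dvijotham et al. (2024) use rational filters to save memory in continual counting. Our contribution is to show that this factorization problem governs optimization with noisy curvature, including for nonlinear adaptive methods, and to solve its version with $k$ products.

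## 6 Optimal Deficiency in the Noisy Quadratic Setting

Write
$$\Gamma=\frac{\tau^2\sigma^2}{2\pi^2\mu^3}.$$
Constants $C$ may depend on $\mu,L,\tau,\sigma,R$ and the tolerance $\eta$. They never depend on $N$, $k$, $A$ or the dimension.

**Proposition 1.** *For every $\eta\in(0,1)$ there are $\alpha,C>0$ such that, for all $N\ge2$, $k\ge1$ and problems in $\mathcal P$, split averaging satisfies*
$$\max_{n\le N}D_n\le(1+\eta)\,\Gamma\,\frac{\log^2N}{k}+C\log N .$$
*With the filters (5), it satisfies $\max_{n\le N}D_n\le C(\log N+\log^2N/k)$.*

**Proposition 2.** *For every $\eta\in(0,1)$ there is $C$ with the following property. Let $N\ge C$, let $k,A\ge0$ be integers, and take any $k$-method with $A$ bits of advice. For each applicable bound below, some problem in $\mathcal P$ of dimension $(k+A+2)N^3(N+1)$ makes $\max_{N/2<n\le N}D_n$ at least*

1. *$(1-\eta)\,\Gamma\log^2N/k-C$, if $k\ge1$;*
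2. *$(\log N)/C$, for every $k$;*
3. *$\sqrt N/C$, if $k=0$.*

Together these give, for large $N$ and uniformly in $k\ge1$,
$$\mathcal D_k(N)=\Theta\Big(\log N+\frac{\log^2N}k\Big).$$
They also give $\mathcal D_k(N)=(1+o(1))\Gamma\log^2N/k$ when $1\le k=o(\log N)$. Part 3 applies to MEKA by Section 2.2.

The hard problem asks the method to estimate a mean and multiply it by an unknown matrix. Each sample moves the estimated mean in a new direction, and the matrix can be measured in that direction only afterwards. Maintaining the product at all times forces the method to factor a triangular summation matrix. Both proofs are in Appendix A.

## 7 Conclusion

On noisy quadratics, one Hessian-vector product kept separate from the gradient reduces the worst-case deficiency from at least order $\sqrt N$ to order $\log^2N$. Using $k=o(\log N)$ products divides the leading term by exactly $k$. Beyond $k\asymp\log N$, further products do not change the order.

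The lower bounds need dimension polynomial in $N$, and they need not hold for structured samples such as rank-one Hessians. Split averaging uses $\mu$, $L$ and $\tau$, so it is not self-tuning. We have not optimized its lower-order constants or tested it empirically.

## References

- N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.
- S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.
- D. Belomestny, A. Naumov, S. Samsonov. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- R. T. Q. Chen, D. Choi, L. Balles, D. Duvenaud, P. Hennig. Self-tuning stochastic optimization with curvature-aware gradient filtering. arXiv:2011.04803, 2020.
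- J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.
- K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. *FOCS*, 2024.
- H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. *ICML*, 2023.
- S. Gadat, F. Panloup. Optimal non-asymptotic analysis of the Ruppert–Polyak averaging stochastic algorithm. *Stochastic Process. Appl.*, 2023.
- M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. *SODA*, 2023.
- J. L. Hodges, E. L. Lehmann. Deficiency. *Ann. Math. Statist.*, 1970.
- L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
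- C. J. Li, W. Mou, M. Wainwright, M. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.
- R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.
- A. Oustaloup, F. Levron, B. Mathieu, F. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 2000.
- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
- M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, S. Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. arXiv:2410.05106, 2024.

## A Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. It suffices to take $\eta\le1/4$ and to prove the bounds with factors $1\pm O(\eta)$, where the implied constant is absolute. Dividing all losses by $s>0$ divides $\mu,L,\tau,\sigma,\Gamma$ and $D_n$ by $s$, so we may choose the scale.

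### A.1 The Upper Bound

**Proof of Proposition 1.** Scale so that $\mu=1$, and take $\alpha=\eta/(L^2+\tau^2)$. We may assume $k\le\log_2N$, since the bound at $k=\lfloor\log_2N\rfloor$ is already $C\log N$. The filter estimates we need are in Lemma 1 below.

*The SGD iterates.* Put
$$\Delta_t=\theta_t-\theta_*,\qquad \zeta_t=g_t-H\Delta_t=\varepsilon_t+Z_t\Delta_t,\qquad M_n=\sum_{t\le n}\zeta_t.$$
The $\zeta_t$ are martingale differences. The step size $\gamma_t=4/(t+t_0)$ is at most $1/(2(L^2+\tau^2))$, and $\mathbb EB^2\preceq(L^2+\tau^2)I$. Hence
$$\|\Delta_{t+1}\|_2^2\le(1-\gamma_t)\|\Delta_t\|_2^2+2\gamma_t^2\sigma^2,\qquad|\mathbb E\Delta_{t+1}|\le(1-\gamma_t)|\mathbb E\Delta_t|.$$
Induction gives $\|\Delta_t\|_2^2\le C/t$ and $|\mathbb E\Delta_t|\le C/t^2$.

Sample $t$ is independent of $\Delta_t$, so the cross terms between $\varepsilon_t$ and $Z_t\Delta_t$ involve only $\mathbb E\Delta_t$. Therefore
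$$\|\zeta_t\|_2^2\le\sigma^2+\frac Ct,\qquad \mathbb E[M_n^TH^{-1}M_n]\le n\operatorname{tr}(H^{-1}\Sigma)+C\log N. \tag{6}$$

*The solvers.* By Lemma 1(a),
$$\Big\|\sum_{s\le t}c^i_{t-s}H\Delta_s\Big\|_2\le C\sum_{s\le t}\frac1{\sqrt{s(t-s+1)}}\le C.$$
Orthogonality of the $\zeta_s$, together with (6) and Lemma 1(a,b), then gives $\|u^i_t\|_2\le\sigma\sqrt{\log N/(\pi k)}+C$.

For fixed $v$ we have $\mathbb E|(I-\alpha B)v|^2\le(1-2\alpha+\alpha\eta)|v|^2$. Since $v^i_t$ is independent of sample $t$,
$$\|v^i_{t+1}\|_2\le\big(1-\alpha(1-\eta/2)\big)\|v^i_t\|_2+\alpha\|u^i_t\|_2.$$
It follows that
$$\|v^i_t\|_2\le V:=(1+\eta)\sigma\sqrt{\frac{\log N}{\pi k}}+C, \tag{7}$$
where we take $V\ge1$. Also, $|\mathbb Eu^i_t|\le C\sum_{s\le t}(t-s+1)^{-1/2}s^{-2}\le C/\sqrt t$. Taking expectations in (3) yields
$$|\mathbb Ev^i_t|\le C/\sqrt t. \tag{8}$$

*The residual.* Define
$$r_n=\sum_{t\le n}g_t-Hx_n,\qquad e_n=\sum_{t\le n}Z_t\sum_ic^i_{n-t}v^i_t,\qquad r_0=e_0=0.$$
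By (4),
$$nH(\hat\theta_n-\theta_*)=r_n-M_n. \tag{9}$$
Convolve the recursion (3) with $c^i$ and sum over $i$. Using (2) and $v^i_1=0$, we obtain $x_{n+1}-x_n=\alpha(r_n-e_n)$. Thus
$$r_{n+1}=(I-\alpha H)r_n+\alpha He_n+g_{n+1}. \tag{10}$$

The terms of $e_n$ are orthogonal across $t$, as are those of $e_{n+1}-e_n$. Lemma 1(c,d) gives
$$\|e_n\|_2^2\le\tau^2V^2\Big(\frac{\log N}\pi+Ck\Big),\qquad\|e_{n+1}-e_n\|_2\le7\tau V .$$
Rewrite (10) as
$$r_{n+1}-e_{n+1}=(I-\alpha H)(r_n-e_n)+g_{n+1}-(e_{n+1}-e_n).$$
Since $\|I-\alpha H\|\le1-\alpha$ and $\|g_t\|_2\le C$, this gives $\|r_n-e_n\|_2\le CV$. Using (7) and $k\le\log_2N$,
$$\|r_n\|_2^2\le(1+O(\eta))\frac{\tau^2\sigma^2\log^2N}{\pi^2k}+C\log N. \tag{11}$$

*The cross term.* Let $T$ be a deterministic matrix with $\|T\|\le1$, and let $j\le n$. Then
$$|\mathbb E\langle Tg_j,M_n\rangle|\le L\|\Delta_j\|_2\|M_{j-1}\|_2+\|\zeta_j\|_2^2\le C.$$
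In $\mathbb E\langle Te_j,M_n\rangle$, only terms with equal time indices survive. By (7) and (8),
$$|\mathbb E\langle TZ_tv^i_t,\varepsilon_t+Z_t\Delta_t\rangle|\le\tau\sigma|\mathbb Ev^i_t|+\tau^2\|v^i_t\|_2\|\Delta_t\|_2\le CV/\sqrt t .$$
Cauchy–Schwarz and Lemma 1(c) now give $|\mathbb E\langle Te_j,M_n\rangle|\le CV\log N$. Unrolling (10) expresses $r_n$ through the $g_j$ and $e_j$ with geometrically decaying matrix weights. Hence
$$|\mathbb E[r_n^TH^{-1}M_n]|\le CV\log N\le\eta\Gamma\frac{\log^2N}k+C\log N. \tag{12}$$

By (9), $2n^2(f(\hat\theta_n)-f_*)=(r_n-M_n)^TH^{-1}(r_n-M_n)$. Equations (6), (11) and (12), with $H^{-1}\preceq I$, prove the first claim.

*The rational filters.* Each filter in (5) equals $\sum_ea_e/(1-\nu_ez)$, summed over the indices in its denominator, where
$$a_e=\sqrt{\nu_{e_1}-\nu_{e_0}}\ \frac{\prod_{e'\text{ in numerator}}(\nu_e-\nu_{e'})}{\prod_{e'\ne e\text{ in denominator}}(\nu_e-\nu_{e'})}.$$
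For $e\ne e'$, the number $2^{\min(e,e')}|\nu_e-\nu_{e'}|$ lies in $[1-2^{-|e-e'|},1]$. The product of the lower endpoints is bounded away from zero. So, up to an absolute constant overall, we may replace each difference by $2^{-\min(e,e')}$.

Pair each denominator index $e'\ne e$ with the adjacent numerator index in the direction of $e$. There are $\lfloor(e-e_0)/2\rfloor$ pairs below $e$, each contributing $1/2$. Pairs above $e$ contribute $1$. Since $\nu_{e_1}-\nu_{e_0}\le2^{-e_0}$, we get $|a_e|\le C2^{-e/2}$.

For $j<N$, the $j$th coefficient therefore has absolute value at most
$$C\sum_{e=e_0}^{e_1}2^{-e/2}\exp(-j2^{-e}).$$
This is at most $C/\sqrt{j+1}$, even after summing over all intervals. For one interval, its sum of squares over $j$ is at most $C\sum_{e,e'}2^{-|e-e'|/2}\le C(1+\log N/k)$. The first differences have $\ell^2$ norms that sum, over all filters, to at most $2\sum|a_e|\le C$.

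These are the bounds of Lemma 1 up to constant factors. The argument above did not need the filters in (3) and (4) to be equal, only that their products sum to $1/(1-z)$. It therefore gives the second claim. ∎

**Lemma 1.** *For $1\le k\le\log_2N$, the coefficients $c^i_j$ are nonnegative. With $c^i_{-1}=0$ and an absolute constant $C$:*

- *(a) $c^i_j\le3/\sqrt{j+1}$;*
- *(b) $\sum_{j<N}(c^i_j)^2\le\log N/(\pi k)+C$;*
- *(c) $\sum_{j<N}(\sum_ic^i_j)^2\le(\log N)/\pi+Ck$;*
- *(d) $\sum_i\big(\sum_j(c^i_j-c^i_{j-1})^2\big)^{1/2}\le7$.*

**Proof.** Note that $h_i\ge2h_{i-1}$ and $\omega_i-\omega_{i-1}\le1/h_{i-1}$.

(a) The coefficients $\chi_l=4^{-l}\binom{2l}l$ of $(1-z)^{-1/2}$ satisfy $\chi_l\le(l+1)^{-1/2}$ and $\sum_{l\le j}\chi_l\chi_{j-l}=1$. With $q=\omega_{i-1}/\omega_i$,
$$c^i_j=\sqrt{\omega_i-\omega_{i-1}}\;\omega_i^j\sum_{l=0}^j\chi_l\chi_{j-l}q^l .$$
In particular, $0\le c^i_j\le h_{i-1}^{-1/2}$. The terms with $l\le j/2$ make up at least half of the sum. The sum is thus at most $2\sqrt{2/(j+1)}\,(1-q)^{-1/2}$, which proves (a).

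(b) Let $r=1-1/N$. By (a), inserting weights $r^{2j}$ changes the sum by at most $18$. For $0<x\le\pi$,
$$|1-r\omega_ie^{\mathrm ix}|^{-1}\le\min\{h_i,\,1+1/x\}.$$
The second bound holds because the modulus is at least $\sin x$ for $x\le\pi/2$, and at least $1$ otherwise. By Parseval, the weighted sum is at most
$$\frac1{\pi h_{i-1}}\int_0^\pi\min\{h_i,1+1/x\}\min\{h_{i-1},1+1/x\}\,dx .$$
Splitting the integral at $1/h_i$ and $1/h_{i-1}$ bounds this by $\pi^{-1}\log(h_i/h_{i-1})+C$.

(c) For $i<i'$,
$$\sum_jc^i_jc^{i'}_j\le h_{i'-1}^{-1/2}F_i(1)\le\sqrt{h_i/h_{i'-1}}\le2^{-(i'-i-1)/2}.$$
These cross terms total at most $Ck$. The diagonal terms are bounded by (b).

(d) On the unit disc, $|1-z|\le2|1-\omega z|$ for every $\omega\in[0,1]$. Thus $|(1-z)F_i(z)|\le2h_{i-1}^{-1/2}$. Apply Parseval and sum the geometric series. ∎

### A.2 The Lower Bound

**Proof of Proposition 2.** Scale so that $1-\eta\le\mu<1<L$. Put
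$$\tau_0=(1-\eta)\tau,\qquad\sigma_0=(1-\eta)\sigma,\qquad d=(k+A+2)N^3,\qquad m=dN.$$
Let $\ell\ge1$ be a large constant, chosen below, and put $\rho=\sigma_0/\sqrt\ell$. Write $\theta=(x,y)\in\mathbb R^d\times\mathbb R^m$ and $\tilde x=(x,\rho)\in\mathbb R^{d+1}$.

*The random problem.* Draw $a\sim\mathcal N(0,\rho^2I_d/d)$. Independently, draw $W\in\mathbb R^{m\times(d+1)}$ with independent $\mathcal N(0,\tau_0^2/(\ell m))$ entries.

Sample $t$ consists of $a_t=a+\mathcal N(0,\sigma_0^2I_d/d)$ and $W_t=W+\Xi_t$, where $\Xi_t$ has independent $\mathcal N(0,\tau_0^2/m)$ entries. All these noises are independent. Up to an additive constant, the loss is
$$\tilde f_t(x,y)=\tfrac12(1-\tau_0^2)|x|^2-\langle a_t,x\rangle+\tfrac12|y-W_t\tilde x|^2 .$$
Averaging over the sample gives
$$f(x,y)-f_*=\tfrac12|x-a|^2+\tfrac12|y-W\tilde x|^2,\qquad\theta_*=(a,W\tilde a). \tag{13}$$

*Membership in $\mathcal P$.* Let $U$ and $Y_t$ be the first $d$ columns of $W$ and $\Xi_t$. Set
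$$\Phi=\begin{pmatrix}I&0\\-U&I\end{pmatrix},\qquad\Omega_t=\begin{pmatrix}Y_t^TY_t-\tau_0^2I&-Y_t^T\\-Y_t&0\end{pmatrix}.$$
Differentiation gives $H=\Phi^T\Phi$, $Z_t=\Phi^T\Omega_t\Phi$, and
$$\varepsilon_t=\Phi^T\begin{pmatrix}a-a_t+Y_t^T\Xi_t\tilde a-\tau_0^2a\\-\Xi_t\tilde a\end{pmatrix}.$$
The Wishart identity $\mathbb E(Y_t^TY_t-\tau_0^2I)^2=\tau_0^4\frac{d+1}mI$ implies $\mathbb E\Omega_t^2\preceq(\tau_0^2+C/N)I$. Here the off-diagonal blocks vanish because they are odd in $Y_t$.

Let $\mathcal E_0$ be the event that $\|W\|\le3\tau_0/\sqrt\ell$ and $|a|^2\le\rho^2(1+1/N)$. On $\mathcal E_0$, the Wishart identity for $\Xi_t$ gives
$$\operatorname{tr}(H^{-1}\Sigma)\le\sigma_0^2+\Big(\tau_0^2+\tau_0^4\frac{d+2}m\Big)|\tilde a|^2\le\sigma_0^2+2\tau_0^2\rho^2+\frac CN. \tag{14}$$
Uniformly on $\mathcal E_0$, we have $\|\Phi-I\|\to0$, $\rho\to0$ and $|\theta_*|\to0$ as $\ell\to\infty$. Since $\mu<1<L$, $\tau_0<\tau$ and $\sigma_0<\sigma$, we can fix $\ell$ so that every problem in $\mathcal E_0$ lies in $\mathcal P$ for all large $N$.

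*What the queries reveal.* Fix the method's random seed and its advice string. For a query $((x,y),\lambda)$, put $q=(x,\lambda\rho)$ and $r=y-W_tq$. The reply is
$$\big((1-\tau_0^2)x-\lambda a_t-(U+Y_t)^Tr,\ r\big).$$
It is determined by $a_t$, $W_tq$ and $W_t^Tr$. Let $\mathcal F_n$ be generated by all these quantities for $t\le n$. Let $V_t$ be the span of the vectors $q$ used on sample $t$, and let $P_t$ project onto it. Then $\dim V_t\le k+1$.

The matrices are independent of $(a,a_1,a_2,\dots)$. Hence
$$a\mid\mathcal F_n\sim\mathcal N\Big(\bar a_n,\frac{\sigma_0^2I_d}{(n+\ell)d}\Big),\qquad\bar a_n=\frac{a_1+\dots+a_n}{n+\ell}.$$
Put $p_n=(\bar a_n,\rho)$. The increment $\bar a_s-\bar a_{s-1}$ is independent of $\mathcal F_{s-1}$. It is a centered isotropic Gaussian with total variance $\sigma_0^2/((s+\ell)(s+\ell-1))$.

Given $a_1,\dots,a_n$, the other observations are linear functionals of the Gaussian array $(W,\Xi_1,\dots,\Xi_n)$, each chosen from earlier observations. By induction on the observations, the conditional law is the one obtained by treating the realized functionals as fixed.

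Let $Q$ project onto the orthogonal complement of all vectors $r$ used up to time $n$. Its rank is at least $m-(k+1)N\ge(1-1/N)m$. The observations $W_t^Tr$ and $(I-Q)W_tq$ involve only the $(I-Q)$-components of the array. For fixed $Q$, these are independent of the $Q$-components. Thus $QW$ is conditioned only on the matrices $QW_tP_t$. In an orthonormal basis of the range of $Q$, its rows are conditionally independent Gaussians with covariance
$$\frac{\tau_0^2}mJ_n^{-1},\qquad J_n=\ell I+\sum_{t\le n}P_t .$$

*From risk to geometry.* Write $\hat\theta_n=(x,y)$. Apply Lemma 3 below with $\epsilon=1/N$, conditionally on $\mathcal F_n$, to $x-a$ and to $Q(y-W\tilde x)$. Except with probability $4e^{-d/(16N^2)}$, equation (13) gives
$$2(f(\hat\theta_n)-f_*)\ge\Big(1-\frac2N\Big)\Big(\frac{\sigma_0^2}{n+\ell}+|\tilde x-p_n|^2+\tau_0^2\,\tilde x^TJ_n^{-1}\tilde x\Big).$$
The minimum of the last two terms over all of $\mathbb R^{d+1}$ is $\tau_0^2p_n^TG_n^{-1}p_n$, where
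$$\kappa=\ell+\tau_0^2,\qquad G_n=\kappa I+\sum_{t\le n}P_t .$$
Since $G_n\preceq(n+\kappa)I$, the quantity
$$S_n=(n+\kappa)^2p_n^TG_n^{-1}p_n-(n+\kappa)|p_n|^2 \tag{15}$$
is nonnegative. For $N/2<n\le N$, Lemma 3 applied to $\bar a_n$ gives $|p_n|^2\ge2\rho^2-C/N$, with a failure probability of the same form. The leading terms now cancel against (14), leaving
$$X_n:=n^2(f(\hat\theta_n)-f_*)-\frac n2\operatorname{tr}(H^{-1}\Sigma)\ \ge\ (1-\eta)\frac{\tau_0^2}2S_n-C. \tag{16}$$

*New directions.* For $N/2<s\le N$, consider the span of $V_1,\dots,V_{s-1}$ and $p_0,\dots,p_{s-1}$. It is $\mathcal F_{s-1}$-measurable and has dimension at most $(k+2)N$. Let $e_s$ be the unit vector along the component of $p_s-p_{s-1}$ orthogonal to it. The $e_s$ are orthonormal, and their last coordinates vanish because $p_0=(0,\rho)$. We claim that, with high probability,
$$\begin{aligned}&e_s\perp V_t\ \text{ and }\ e_s\perp p_t&&(t<s),\\&\langle p_n,e_s\rangle\ge(1-\eta)\sigma_0/s&&(s\le n\le N),\\&|p_n-p_N|^2\le4\sigma_0^2/N&&(\lfloor N/2\rfloor\le n\le N).\end{aligned} \tag{17}$$

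The first line holds by construction. The third is a chi-square tail bound, since the expectation is at most $2\sigma_0^2/N$.

For the second line, Lemma 3 gives $\langle p_s,e_s\rangle\ge(1-2/N)\sigma_0/(s+\ell)$. Given $\mathcal F_s$, the variable $\langle p_n-p_s,e_s\rangle$ is a centered Gaussian with variance at most $C/(Nd)$. It is therefore at least $-N^{-3/2}$, except with probability $e^{-d/(CN^2)}$. This proves the second line for large $N$.

*Removing the advice and the prior.* The standard Gaussian bounds for $\|W\|$ and $|a|$ control $\mathcal E_0$. Altogether, $\mathcal E_0$, (16) and (17) hold for all relevant indices, except with probability $CN^2e^{-d/(CN^2)}$. Take a union bound over the $2^A$ advice strings. By the choice of $d$, the total failure probability is at most $N^{-2}$ for large $N$. This holds for every seed.

Lemma 2 below supplies, for each part of the proposition, a deterministic weighted average of the $S_n$. Let $\bar X$ be the same average of the $X_n$. Outside the failure event, (16) and Lemma 2 show that $\bar X$ satisfies the claimed lower bound, which is $O(\sqrt N)$ in size.

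On $\mathcal E_0$ we always have $\bar X\ge-CN$. So $\mathbb E[\bar X\mid\mathcal E_0]$ satisfies the same bound up to an additive $1$. Finally, $\mathbb E[X_n\mid a,W]$ is $D_n$ for the problem $(a,W)$. Some problem in $\mathcal E_0$ and some $n\in(N/2,N]$ therefore attain the bound. ∎

**Lemma 2.** *Let $\dim V_t\le k+1$, and let the vectors $p_n$ have last coordinate $\rho$. Suppose (17) holds for orthonormal vectors $e_s$ with last coordinate zero. For large $N$, each bound below holds for some weighted average of $(S_n)_{N/2<n\le N}$ whose weights depend only on $N$ and $\eta$:*

1. *at least $(1-O(\eta))\,\sigma_0^2\log^2N/(\pi^2k)-C$, if $k\ge1$;*
2. *at least $(\log N)/C$, for every $k$;*
3. *at least $\sqrt N/C$, if $k=0$.*

**Proof.** Put $w_n=(n+\kappa)G_n^{-1}p_n$. The definitions of $G_n$ and $S_n$ give
$$\kappa(w_n-p_n)+\sum_{t\le n}(P_tw_n-p_n)=0, \tag{18}$$
$$S_n=\kappa|w_n-p_n|^2+\sum_{t\le n}|P_tw_n-p_n|^2 . \tag{19}$$

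*Part 2.* Take the inner product of (18), at $n=N$, with $e_s$. By (17),
$$\kappa\langle w_N-p_N,e_s\rangle+\sum_{t=s}^N\langle P_tw_N-p_N,e_s\rangle=(s-1)\langle p_N,e_s\rangle\ge\sigma_0/2 .$$
By Cauchy–Schwarz, the direction $e_s$ contributes at least $\sigma_0^2/(4(N-s+1+\kappa))$ to (19). Summing over $s$ gives $S_N\ge(\log N)/C$.

*A block inequality.* Divide $(N/2,N]$ into consecutive blocks of $h$ integers, discarding an incomplete last block. For a block $\mathcal I$, let $\Pi$ project onto the span of $\{e_s:s\in\mathcal I\}$. Define
$$p'=(I-\Pi)p_N,\qquad\phi_t=(I-P_t)p',\qquad\beta_{\mathcal I}=\sum_{t\in\mathcal I}|\phi_t|^2 .$$
Since $\Pi p_{\lfloor N/2\rfloor}=0$, the quantities $|\Pi p_N|^2$ sum over the blocks to at most $4\sigma_0^2/N$. In particular, $|p'-p_n|\le C/\sqrt N$ for $n\in\mathcal I$. Also, $|\phi_t|\le|P_tw_N-p_N|+|\Pi p_N|$, so (19) gives
$$\sum_{\mathcal I}\beta_{\mathcal I}\le2S_N+C. \tag{20}$$

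The vector $p'$ is orthogonal to the range of $\Pi$ and has norm at least $\rho$. Hence
$$\operatorname{tr}(\Pi P_t)\le k+1-\frac{|P_tp'|^2}{|p'|^2}\le k+\frac{|\phi_t|^2}{\rho^2}. \tag{21}$$
In words, one of the $k+1$ queries is spent near $p'$.

Let $n\in\mathcal I$ and let $u$ lie in the range of $\Pi$. Then $u\perp p'$, and $P_tu=0$ for all $t$ before the block. Thus
$$(n+\kappa)\langle p_n,u\rangle=\langle G_nw_n,u\rangle=\kappa\langle w_n-p',u\rangle+\sum_{t\in\mathcal I,\,t\le n}\big(\langle P_t(w_n-p'),P_tu\rangle-\langle\phi_t,u\rangle\big).$$
Cauchy–Schwarz, (19) and $|p'-p_n|\le C/\sqrt N$ yield
$$(n+\kappa)\langle p_n,u\rangle\le(\sqrt{S_n}+C)\Big(\kappa|u|^2+\sum_{t\in\mathcal I}|P_tu|^2\Big)^{1/2}+\sum_{t\in\mathcal I}|\langle\phi_t,u\rangle|. \tag{22}$$

*Part 3.* Take $h=\lfloor\sqrt N\rfloor$, $n=\max\mathcal I$ and $u=h^{-1/2}\sum_{s\in\mathcal I}e_s$. With $k=0$, equations (17), (21) and (22) give
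$$\tfrac12\sigma_0\sqrt h\le(\sqrt{S_n}+C)\sqrt{\kappa+\beta_{\mathcal I}/\rho^2}+\sqrt{h\beta_{\mathcal I}} .$$
So either $\beta_{\mathcal I}>\sigma_0^2/16$ or $S_n\ge h/C$. In both cases $S_{\max\mathcal I}+h\beta_{\mathcal I}\ge h/C$. There are at least $h/3$ blocks. Averaging over them and using (20) gives
$$\operatorname{avg}_{\mathcal I}S_{\max\mathcal I}+6S_N\ge h/C-C.$$
Dividing by $7$ proves part 3.

*Part 1.* Take $h=\lfloor N/\log^4N\rfloor$. For $\omega\in(0,1)$ define
$$\psi(0)=0,\qquad\psi(j)=\frac{1-\omega^{|j|}}j\quad(j\ne0).$$
By dominated convergence, we can fix $\omega$ so close to $1$ that $\kappa\sum_j\psi(j)^2\le\eta$.

For $0<x<\pi$ and $0\le r\le1$,
$$\sum_{j\ge1}\frac{r^j\sin jx}j=-\arg(1-re^{\mathrm ix})\in[0,\pi/2].$$
The Fourier series of $\psi$ is $2\mathrm i$ times the difference of the cases $r=1$ and $r=\omega$. Its modulus is therefore at most $\pi$, and so is the norm of the Toeplitz matrix $(\psi(n-s))_{n,s\in\mathcal I}$. Hence the vectors $u_n=\sum_{s\in\mathcal I}\psi(n-s)e_s$ satisfy
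$$\sum_{n\in\mathcal I}u_nu_n^T\preceq\pi^2\Pi,\qquad\kappa|u_n|^2\le\eta. \tag{23}$$

Apply (22) with $u=u_n$ and average over $n\in\mathcal I$. On the left, terms with $s>n$ vanish by (17). The average is at least
$$(1-\eta)\sigma_0\,\frac1h\sum_{l=0}^{h-1}\sum_{j=1}^l\psi(j)\ge(1-\eta)\sigma_0(\log h-C).$$
On the right, (21) and (23) give
$$\frac1h\sum_{n,t\in\mathcal I}|P_tu_n|^2\le\pi^2\Big(k+\frac{\beta_{\mathcal I}}{\rho^2h}\Big),\qquad\frac1h\sum_{n,t\in\mathcal I}|\langle\phi_t,u_n\rangle|\le\pi\sqrt{\beta_{\mathcal I}} .$$
Let $\bar S_{\mathcal I}$ be the mean of $S_n$ over the block. If $\beta_{\mathcal I}\le1$, another application of Cauchy–Schwarz gives
$$(1-\eta)\sigma_0(\log h-C)\le\Big(\sqrt{\bar S_{\mathcal I}}+C\Big)\sqrt{\pi^2k+\eta+C/h}+\pi .$$
Since $\log h=(1-o(1))\log N$ and $k\ge1$, this implies
$$\bar S_{\mathcal I}\ge(1-O(\eta))\frac{\sigma_0^2\log^2N}{\pi^2k}-C. \tag{24}$$

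There are at least $\frac13\log^4N$ blocks. If $S_N\le\log^3N$, then (20) shows that (24) holds on at least a fraction $1-\eta$ of them, and $\bar S_{\mathcal I}\ge0$ on the rest. If $S_N>\log^3N$, then $\eta S_N$ alone exceeds the required bound. In either case the weighted average
$$(1-\eta)\operatorname{avg}_{\mathcal I}\bar S_{\mathcal I}+\eta S_N$$
satisfies part 1. ∎

**Lemma 3.** *If $X\sim\mathcal N(c,s^2I_r/r)$ and $0<\epsilon<1$, then $|X|^2\ge(1-\epsilon)(|c|^2+s^2)$ with probability at least $1-2e^{-r\epsilon^2/16}$.*

**Proof.** The chi-square lower tail gives $|X-c|^2\ge(1-\epsilon/2)s^2$, except with probability $e^{-r\epsilon^2/16}$. The Gaussian tail gives $2\langle c,X-c\rangle\ge-\epsilon|c|s$, except with probability $e^{-r\epsilon^2/8}$. Expand $|X|^2$ and use $|c|s\le\frac12(|c|^2+s^2)$. ∎
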